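# A Short Proof of the Asymptotic Normality of the Reweighted Nadaraya Watson Conditional Mode Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Salha and El Shekh Ahmed (2009) stated a central limit theorem for the maximizer of the Reweighted Nadaraya Watson (RNW) conditional density estimator. This study gives an elementary proof of a corrected form of it. One weighted Cauchy-Schwarz inequality both locates the maximizer and linearizes its estimating equation, so uniform convergence of the second derivative is not needed. The assumptions are a twice differentiable kernel, a joint density with three bounded derivatives, a unique nondegenerate mode at a smooth interior design point, and a bandwidth with $nh^3\to\infty$ and $nh^{10}\to0$. Under them, the normal limit centred at the exact conditional bias holds if and only if $nh^6\to\infty$. The explicit bias formula may be substituted when $nh^8\to0$, or for larger bandwidths under more smoothness, but not in general.

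**Key words:** Kernel estimation, conditional mode, reweighted Nadaraya Watson estimator, asymptotic normality

## INTRODUCTION

Parzen (1962) proved that the mode of a kernel density estimator is asymptotically normal. His method expands the first derivative about the true mode and then shows that the second derivative converges at a random intermediate point. Samanta and Thavaneswaran (1990) carried it over to the conditional mode, and Berlinet *et al.* (1998) gave general sufficient conditions in that setting. The same expansion underlies the multivariate results of Mokkadem and Pelletier (2003) and Yamasaki and Tanaka (2023). Eddy (1980) and Romano (1988) used weak convergence of a rescaled process near the mode, an approach that must also exclude distant maximizers. Yao and Xiang (2016) treated a local maximizer of a local polynomial criterion, and the condition $nh^6\to\infty$ already appears in their work when their two bandwidths are equal.

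Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with density $f(x,y)$, marginal density $g(x)$ and conditional density $f(y|x)$. Fix $x$ and let $M=M(x)$ be the mode of $f(\cdot|x)$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_h(u)=h^{-1}K(u/h)$ and $U_i=(X_i-x)/h$. Following Hall *et al.* (1999) and De Gooijer and Zerom (2003), choose $\tau_i\ge0$ to maximize $\prod\tau_i$ subject to $\sum\tau_i=1$ and $\sum\tau_iU_iK(U_i)=0$. The RNW estimator is

$$f_n(y|x)=\sum_{i=1}^n w_iK_h(y-Y_i),\qquad w_i=\frac{\tau_iK(U_i)}{\sum_j\tau_jK(U_j)}. \tag{1}$$

Thus $\sum w_i=1$ and $\sum w_iU_i=0$. Let $M_n$ be any measurable choice of a global maximizer of $f_n(\cdot|x)$.

Salha and El Shekh Ahmed (2009), cited below as SA, applied Parzen's method to $M_n$. They referred to earlier papers for the expansion of the weights and for the convergence of the second derivative. Their main result, Theorem 2, needs three corrections:

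- Its bias must be divided by $f^{(0,2)}(M|x)$, as their own Eq. 4 requires. Its variance must be evaluated at $y=M$, with $f$ in place of $f_n$.
- The condition $nh^3\to\infty$ is too weak. The conclusion is false unless $nh^6\to\infty$ (Example 1).
- Their proof uses $nh^8\to0$, which is not among their conditions. Without it, the explicit bias formula can give a wrong centring (Example 2).

In this study, the corrected theorem is proved under Conditions 1-4 below, for every bandwidth allowed by SA for which it can hold. The simplification is Lemma 4. The random part of $f_n$ is controlled on the whole line by one weighted integral of its squared derivatives, and that integral is bounded by taking its expectation. No empirical process bound, tightness argument or uniform convergence of a derivative of $f_n$ is required. Markov's inequality and Lindeberg's theorem are the only probabilistic tools in the proofs of Theorems 1 and 2.

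The ingredients themselves are classical. Lemma 1 is a version of the multiplier bound of Owen (1990). Conditioning on the covariates is usual in local polynomial smoothing (Fan and Gijbels, 1996). The inequalities in Lemma 4 are one-dimensional Sobolev inequalities. Comparing a criterion at its maximizer and at the true value is the standard first step for M-estimators (van der Vaart, 1998).

## CONDITIONS

The superscript $(i,j)$ denotes $i$ derivatives in the covariate and $j$ in the response. The covariate takes its values in an open interval $I$, which may be $\mathbb R$.

**Condition 1**

$K$ is a symmetric bounded probability density, $K'$ and $K''$ exist and have bounded variation, $|u|K(u)\to0$ as $|u|\to\infty$, and $k_2=\int u^2K(u)\,du<\infty$.

**Condition 2**

$g$ is bounded, $g(x)>0$, and $g$ is twice differentiable at $x$.

**Condition 3**

All partial derivatives of the joint density of orders one to three exist and are bounded on $I\times\mathbb R$. The mode $M$ is unique and $a=-f^{(0,2)}(M|x)>0$.

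**Condition 4**

$h\to0$, $nh^3\to\infty$ and $nh^{10}\to0$.

These are the conditions of SA, with two tacit assumptions written out. Their variance formula presupposes $a\neq0$. Their bias formula contains $f^{(2,1)}(y|x)$ and so presupposes $g''(x)$, because $g=f^{(0,1)}(\cdot,y)/f^{(0,1)}(y|\cdot)$ near $x$ whenever $f^{(0,1)}(x,y)\ne0$. Their positive lower bound on $g$, which cannot hold on all of $\mathbb R$, is needed only at $x$.

By Condition 1, the functions $K$, $K'$, $K''$ and $uK$ are bounded. They are also square integrable, since $\int|K''|$ is the variation of $K'$ and $\int K'^2=-\int KK''$. Put $\kappa=\int K^2\int K'^2$. Condition 2 gives $|g(s)-g(x)|\le C|s-x|$ for all $s$. Here and below, $C$ denotes a constant.

## MAIN RESULTS

Write $p_s(y)=f(y|s)$ and $p=p_x$, and let $\|\cdot\|$ be the supremum norm. The Lipschitz density $p$ is bounded and vanishes at infinity. Let $E^*$ denote expectation given $X_1,\dots,X_n$. By Markov's inequality, $\xi_n\ge0$ and $E^*\xi_n=O_p(c_n)$ imply $\xi_n=O_p(c_n)$. Define

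$$q=\sum_i w_ip_{X_i},\qquad \mu(y)=E^*f_n(y|x)=(K_h*q)(y),\qquad B_n(y)=\mu'(y)-p'(y).$$

So $B_n(y)$ is the exact conditional bias of $f_n^{(0,1)}(y|x)$. The explicit approximation to it used by SA is

$$\operatorname{Bias}(y)=\tfrac12h^2k_2\{f^{(2,1)}(y|x)+f^{(0,3)}(y|x)\}.$$

**Lemma 1**

Under Conditions 1, 2 and 4, the weights exist with probability tending to one and, uniformly in $i$,

$$w_i=\{1+O_p(h)\}\frac{K(U_i)}{nh\,g(x)}.$$

**Proof**

If $\int(\psi^2+|u\psi|)\,du<\infty$, then

$$\frac1{nh}\sum_i\psi(U_i)=g(x)\int\psi+O_p(h), \tag{2}$$

because the mean is $\int\psi(u)g(x+hu)\,du$ and the variance is $O(1/(nh))=o(h^2)$. The variables $V_i=U_iK(U_i)$ are bounded, and Eq. 2 gives $\ell=2|\sum V_i|/\sum V_i^2=O_p(h)$. So $\ell\max|V_i|<1$ with probability tending to one. On that event the function

$$\sum_i\frac{V_i}{1+\lambda V_i}=\sum_iV_i-\lambda\sum_i\frac{V_i^2}{1+\lambda V_i}$$

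is nonnegative at $\lambda=-\ell$ and nonpositive at $\lambda=\ell$. Let $\lambda\in[-\ell,\ell]$ be a root and set $\tau_i=1/\{n(1+\lambda V_i)\}$. These weights satisfy both constraints. Any other admissible weights $\tau_i'$ satisfy $n^{-1}\sum\tau_i'/\tau_i=1$, so their product is smaller by the arithmetic-geometric mean inequality. Hence the RNW weights obey $n\tau_i=1+O_p(h)$ uniformly, and Eq. 2 with $\psi=K$ finishes the proof. ∎

From now on we work on the event where the weights exist. Lemma 1 and Eq. 2 give

$$\max_iw_i=O_p\Big(\frac1{nh}\Big),\qquad nh\sum_iw_i^2\xrightarrow{p}\frac{\int K^2}{g(x)}. \tag{3}$$

For nonrandom functions $H=H_n\ge0$, taken to be zero outside $I$, Lemma 1 and Markov's inequality give

$$\sum_iw_i\frac{H(X_i)}{g(X_i)}=O_p\Big(\int K(u)H(x+hu)\,du\Big). \tag{4}$$

**Lemma 2**

Under Conditions 1-4, $\|\mu^{(j)}-p^{(j)}\|=O_p(h)$ for $j=0,1,2$, and $B_n(y)=O_p(h^2)$ for each fixed $y$. Moreover, $(nh^4)^{1/2}\{B_n(y)-\operatorname{Bias}(y)\}\xrightarrow{p}0$ in each of these cases:

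- **(a)** $nh^8\to0$.
- **(b)** $nh^8$ is bounded and the third order partial derivatives of the joint density are continuous at $(x,y)$.
- **(c)** $\int|u|^3K(u)\,du<\infty$ and the conditional density has bounded partial derivatives up to order four near $(x,y)$.

**Proof**

For $j\le2$, the expression

$$g(s)\{p_s^{(j)}(y)-p^{(j)}(y)\}=f^{(0,j)}(s,y)-f^{(0,j)}(x,y)-\{g(s)-g(x)\}p^{(j)}(y)$$

is bounded by $C|s-x|$ in absolute value. So Eq. 4 yields

$$\sum_iw_i\|p_{X_i}^{(j)}-p^{(j)}\|=O_p(h). \tag{5}$$

Since $p^{(j)}$ is Lipschitz, $\|K_h*p^{(j)}-p^{(j)}\|\le Ch$, and the first assertion follows.

Let $P(s,z)$ be the second order Taylor polynomial of $f^{(0,1)}(z|s)$ at $(x,y)$. Put $R(s,z)=f^{(0,1)}(s,z)-g(s)P(s,z)$, and substitute $f^{(0,1)}(z|s)=P+R/g(s)$ in

$$\mu'(y)=\sum_i w_i\int K(v)f^{(0,1)}(y+hv|X_i)\,dv.$$

The linear and mixed terms of $P$ drop out, because $\sum w_iU_i=0=\int vK(v)\,dv$. By Eq. 4,

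$$B_n(y)=\frac{h^2}2\Big\{f^{(2,1)}(y|x)\sum_iw_iU_i^2+k_2f^{(0,3)}(y|x)\Big\}+O_p\Big(\iint K(u)K(v)|R(x+hu,y+hv)|\,du\,dv\Big). \tag{6}$$

Let $d$ be the distance from $(s,z)$ to $(x,y)$. Then $|R|\le Cd^2$. For small $d$ this holds because $f^{(0,1)}(s,z)$ and $g(s)$, and hence their quotient, differ from their linear approximations by $O(d^2)$. For the remaining $d$ it holds because both functions are bounded. Also $\sum w_iU_i^2=O_p(1)$ by Eq. 4. Thus $B_n(y)=O_p(h^2)$, which also settles case (a).

In case (b), $R=o(d^2)$ as $d\to0$, so the double integral is $o(h^2)$ by dominated convergence. Further, $\sum w_iU_i^2\xrightarrow{p}k_2$: use Lemma 1 and Eq. 2 for $|U_i|\le L$, use Eq. 4 for $|U_i|>L$, and let $L\to\infty$. Hence $B_n-\operatorname{Bias}=o_p(h^2)$.

In case (c), $|R|\le Cd^3$ and Eq. 2 applies to $\psi=u^2K$. Hence $B_n-\operatorname{Bias}=O_p(h^3)$, which suffices because $nh^{10}\to0$. ∎

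**Lemma 3**

Under Conditions 1-4, for each fixed $y$,

$$(nh^4)^{1/2}\{f_n^{(0,1)}(y|x)-\mu'(y)\}\xrightarrow{d}N\big(0,\ \kappa f(x,y)/g^2(x)\big).$$

**Proof**

The left side is $\sum_i\sqrt n\,w_i\{K'((y-Y_i)/h)-m_i\}$, where $m_i=E^*K'((y-Y_i)/h)$. Given the covariates, the summands are independent and centred. They are bounded by $C\sqrt n\max w_i=o_p(1)$, and their total variance is

$$nh\sum_iw_i^2\int K'(v)^2p_{X_i}(y-hv)\,dv-n\sum_iw_i^2m_i^2.$$

By Eq. 3 and 5, the first term tends in probability to $\kappa p(y)/g(x)$. Integration by parts gives $|m_i|\le h^2\|p'_{X_i}\|$, and $|m_i|\le\|K'\|$ as well. So the second term is at most $Cnh^2\max w_i\sum w_i\|p'_{X_i}\|=O_p(h)$.

Every subsequence has a further subsequence along which these limits hold almost surely. Along it, Lindeberg's theorem applies conditionally, and bounded convergence removes the conditioning. ∎

**Theorem 1**

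Under Conditions 1-4, for each fixed $y$,

$$(nh^4)^{1/2}\{f_n^{(0,1)}(y|x)-f^{(0,1)}(y|x)-B_n(y)\}\xrightarrow{d}N\big(0,\ \kappa f(x,y)/g^2(x)\big).$$

In cases (a), (b) and (c) of Lemma 2, $B_n(y)$ may be replaced by $\operatorname{Bias}(y)$.

**Proof**

The first statement is Lemma 3, and the second follows from Lemma 2. ∎

To pass to the mode, view the random part of $f_n$ on the scale of the bandwidth:

$$W(t)=(nh^2)^{1/2}\{f_n(M+ht|x)-\mu(M+ht)\},\qquad t\in\mathbb R.$$

**Lemma 4**

Under Conditions 1-4, $\|W\|^2=O_p(1/h)$, and there is a random variable $Q=O_p(1)$ such that

$$|W^{(j)}(t)-W^{(j)}(0)|^2\le Q\,|t|(1+t^2)\qquad\text{for all }t\in\mathbb R\text{ and }j=0,1.$$

**Proof**

For $j=0,1,2$, $W^{(j)}(t)$ is the sum of the variables $\sqrt n\,w_iK^{(j)}(t+(M-Y_i)/h)$, each centred at its conditional mean. Therefore

$$E^*W^{(j)}(t)^2\le nh\max_iw_i\int K^{(j)}(v)^2\,q(M+ht-hv)\,dv. \tag{7}$$

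Here $nh\max w_i=O_p(1)$, and $q$ is a probability density with $\|q\|=O_p(1)$ by Eq. 5. So the right side is $O_p(1)$ uniformly in $t$, and its integral over $t$ is $O_p(1/h)$. Since $W$ vanishes at infinity, it follows that

$$\|W\|^2\le\int(W^2+W'^2)=O_p(1/h),\qquad Q:=\int\frac{W'(t)^2+W''(t)^2}{1+t^2}\,dt=O_p(1).$$

Finally, the Cauchy-Schwarz inequality gives $|\int_0^tW^{(j+1)}|^2\le Q\,|\int_0^t(1+u^2)\,du|\le Q|t|(1+t^2)$. ∎

**Theorem 2**

Under Conditions 1-4, $M_n\xrightarrow{p}M$. If also $nh^6\to\infty$, then

$$(nh^4)^{1/2}\Big\{M_n-M+\frac{B_n(M)}{f^{(0,2)}(M|x)}\Big\}\xrightarrow{d}N\Big(0,\ \frac{f(x,M)\iint\{K(u)K'(v)\}^2\,du\,dv}{\{f^{(0,2)}(x,M)\}^2}\Big). \tag{8}$$

In cases (a), (b) and (c) of Lemma 2 with $y=M$, $B_n(M)$ may be replaced by $\operatorname{Bias}(M)$.

**Proof**

Lemmas 2 and 4 give $\|f_n(\cdot|x)-p\|=O_p(h+(nh^3)^{-1/2})=o_p(1)$. As $p$ is continuous, vanishes at infinity and has a unique maximizer, $M_n\xrightarrow{p}M$.

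Put $\rho=(nh^6)^{1/2}$, $T=(M_n-M)/h$ and $B_n=B_n(M)=\mu'(M)$. Then

$$f_n(M+ht|x)=\mu(M+ht)+h^2W(t)/\rho.$$

By Lemma 2, $B_n=O_p(h^2)$, and $\mu''=-a+O_p(h+|M_n-M|)$ uniformly between $M$ and $M_n$. Expanding $\mu$ in the inequality $f_n(M_n|x)\ge f_n(M|x)$ therefore gives

$$\{a/2+o_p(1)\}\,T^2\le|B_nT|/h+|W(T)-W(0)|/\rho. \tag{9}$$

Now let $\rho\to\infty$. By Lemma 4 with $j=0$, the right side is at most $o_p(1)(1+T^2)$. Hence $T\xrightarrow{p}0$. Lemma 4 with $j=1$ then gives $W'(T)=W'(0)+o_p(1)$.

Since $|M_n-M|=o_p(h)$ and $h/\rho=(nh^4)^{-1/2}$, the equation $f_n^{(0,1)}(M_n|x)=0$ reads

$$\{a+O_p(h)\}(nh^4)^{1/2}(M_n-M)=(nh^4)^{1/2}B_n+W'(0)+o_p(1).$$

Divide by $a+O_p(h)$ and note that $h(nh^4)^{1/2}B_n=O_p((nh^{10})^{1/2})=o_p(1)$. This gives

$$(nh^4)^{1/2}(M_n-M-B_n/a)=W'(0)/a+o_p(1).$$

The variable $W'(0)$ is that of Lemma 3 at $y=M$, and $a\,g(x)=-f^{(0,2)}(x,M)$. This proves Eq. 8. The last statement follows from Lemma 2. ∎

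## APPLICATIONS

The proof is complete. The estimates above are now applied to show that the two restrictions added to the statement of SA cannot be dropped.

**Example 1**

*Under Conditions 1-4, if $nh^6$ does not tend to infinity, then Eq. 8 is false, whether it is centred with $B_n$ or with $\operatorname{Bias}$.* The bandwidth $h=n^{-1/5}$ is an instance.

Pass to a subsequence with $\rho\le\rho_0$. Both centring terms are then negligible, since $(nh^4)^{1/2}h^2=\rho h\to0$. So Eq. 8 would give $S=\rho T$ a nondegenerate normal limit.

Fix $r\ge1$ with $ar^3>4$. By Eq. 9, outside an event of vanishing probability, $r\le S\le r+1$ implies $|W(T)-W(0)|\ge ar^2/(4\rho)$. The corresponding range of $T$ is covered by at most $1+1/\rho\le e^{1/\rho}$ intervals $[b,b+1]$. On such an interval,

$$|W(t)-W(0)|\le L_b:=|W(0)|+|W(b)|+\int_b^{b+1}|W'|.$$

By Lemma 1 and Eq. 5, there is a constant $A$, not depending on $r$, such that the following holds on covariate events of probability tending to one. For $j=0,1$ and all $t$, the right side of Eq. 7 is at most $A$, and the summands of $W^{(j)}(t)$ are bounded by $1/(3r)$.

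On these events, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $E^*e^{3r|W^{(j)}(t)|}\le2e^{9Ar^2}$. Jensen's inequality then gives $E^*e^{rL_b}\le2e^{9Ar^2}$. By Markov's inequality and a union bound,

$$\limsup_nP(r\le S\le r+1)\le2\exp\{9Ar^2-(ar^3/4-1)/\rho_0\}.$$

For large $r$ this is smaller than the mass that a given nondegenerate normal law assigns to $[r,r+1]$, a contradiction.

**Example 2**

*Under Conditions 1-4 and $nh^6\to\infty$ alone, $B_n$ cannot always be replaced by $\operatorname{Bias}$.*

Let $K=\phi$ be the standard normal density, let $X$ be uniform on $I=(-1,1)$, and take $x=0$. Let $Y$ be independent of $X$, with density

$$p(y)=\phi(y)+\varepsilon\chi(y)\operatorname{sgn}(y)|y|^{7/2}.$$

Here $\chi$ is smooth, even, supported in $[-1,1]$ and equal to one near zero. For small $\varepsilon>0$, $p$ is a density and Conditions 1-3 hold with $M=0$. Since $p'''(0)=0$ and the conditional density does not depend on the covariate, $\operatorname{Bias}(0)=0$. On the other hand, dominated convergence gives

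$$B_n(0)=\int\phi(v)p'(hv)\,dv\sim\tfrac72\,\varepsilon\,h^{5/2}\int|v|^{5/2}\phi(v)\,dv.$$

The bandwidth $h=n^{-2/19}$ satisfies Condition 4 and $nh^6\to\infty$, while $(nh^4)^{1/2}h^{5/2}=n^{1/38}$. By Theorem 2, $(nh^4)^{1/2}(M_n-M)\to+\infty$ in probability, although the explicit bias is zero.
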